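\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Splitting-based randomized methods for the indefinite least squares problem need only one inner step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The indefinite least squares (ILS) problem can be solved by a splitting (SP) iteration with randomized inner solvers. Zhang and Li proposed two such methods, SP-RK-RGS and SP-SCD, and proved convergence when every inner system is solved exactly. We show that one inner step suffices if the inner variables are kept between outer steps. For SP-RK-RGS, a single Kaczmarz step followed by a single Gauss--Seidel step gives linear convergence in mean square on every ILS problem with a unique solution, without any damping. We determine the rate up to an absolute constant on every instance, and the result holds for arbitrary sampling probabilities, blocks and sketches. It replaces the product of the inner and outer condition numbers by one number, which can be as small as the square root of that product. For SP-SCD we give a linear rate for any sequence of inner iteration numbers. Examples show that resetting the inner variables can destroy convergence.

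\medskip\noindent\emph{Keywords:} indefinite least squares problem; two-stage method; Kaczmarz; Gauss--Seidel; mean-square convergence.
\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $J=\mathrm{diag}(I_p,-I_q)$ with $p+q=m$. The indefinite least squares (ILS) problem of \citet{CGS} is
\begin{equation}\label{ils}
\min_{x\in\mathbb{R}^n}\,(b-Ax)^TJ(b-Ax).
\end{equation}
Let $A_1$ and $A_2$ consist of the first $p$ and the last $q$ rows of $A$, and put
\[
M=A_1^TA_1,\qquad N=A_2^TA_2,\qquad H=A^TJA=M-N,\qquad \bar b=A^TJb .
\]
Our only assumption on the data is that $H$ is symmetric positive definite (SPD). This is equivalent to \eqref{ils} having a unique solution, namely $x^\star=H^{-1}\bar b$.

The problem arises in total least squares and $H^\infty$ smoothing. Small instances are solved by QR-type factorizations \citep{CGS,BHP}. For large ones, \citet{LL} studied preconditioned conjugate gradients and \citet{Song} the USSOR method. Then \citet{ZL} introduced the splitting (SP) method
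\begin{equation}\label{sp}
Mx_{k+1}=Nx_k+\bar b,
\end{equation}
and proved that $\rho=\rho(M^{-1}N)<1$. They also proposed two randomized versions. The SP-RK-RGS method solves \eqref{sp} by interlacing the randomized Kaczmarz (RK) method of \citet{SV} with the randomized Gauss--Seidel (RGS) method of \citet{LeL}. The SP-SCD method uses sampling coordinate descent (SCD). Later work includes Uzawa and alternating direction methods \citep{MXL,MLX}, a double splitting \citep{LM}, and block splittings in which $M$ is replaced by a fixed SPD approximation \citep{KK}. These later methods are deterministic.

\subsection{Motivation and contributions}

The convergence proofs of \citet{ZL} for the randomized methods show that the inner iterates tend to the solution of \eqref{sp}, and then appeal to $\rho<1$. They therefore concern infinitely long inner loops. In fact, with a fixed finite inner loop and the zero initialization used there, the methods do not converge in general; see Section~\ref{sec:reset}.

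Two existing theories are close to this question. Deterministic two-stage methods converge for any number of inner steps under sign conditions \citep{LRS,FS} or for suitable splittings of a positive definite matrix \citep[see][]{CMP}. In the latter case the inner step decreases an energy norm of the error, which an RK-RGS step need not do, even in expectation. Interlaced randomized projections were analysed by \citet{ZF}, \citet{MNR} and \citet{DS}. In those methods the first sequence converges on its own and drives the second. Once the inner loop of SP-RK-RGS is truncated, each sequence drives the other and sampling errors are fed back. We know of no convergence result for that situation.

We prove that the inner loop can be reduced to one step. With
\begin{equation}\label{kappa}
\kappa=\|A_1\|_F^2/\lambda_{\min}(H),
\end{equation}
the resulting parameter-free method satisfies
\[
\E\|x_k-x^\star\|_M^2\le c\,\kappa^4\Bigl(1-\frac{1}{80\kappa}\Bigr)^k\|x_0-x^\star\|_M^2
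\]
for an absolute constant $c$. On no instance is its convergence factor smaller than $(1-1/\kappa)^2$. This is a special case of Theorem~\ref{thm:main}, which covers general sketches. For SP-SCD, a simple descent argument handles all inner iteration numbers.

The proof regards the method as a linear system in feedback with multiplicative noise, and follows covariances around the loop as in \citet{BF}. We measure the gains in a weighted form of the operator Hilbert space norm of \citet{Pisier}. Frequency-dependent multipliers and exponential weights are borrowed from robust control \citep{MR,LRP}. What is new is the proof that the loop gain is below one for every instance, with no commutativity between $M$ and $N$.

\subsection{Outline}

Sections~\ref{sec:rk} and~\ref{sec:scd} treat the SP-RK-RGS and SP-SCD methods. Section~\ref{sec:ex} compares costs and gives examples, and Section~\ref{sec:end} concludes.

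\subsection{Notation}

We write $G_{(j)}$ for the $j$th column of a matrix $G$, $v^{(j)}$ for the $j$th entry of a vector $v$, and $e_{(j)}$ for the $j$th coordinate vector. The Euclidean norm is $\|v\|$, and $\|v\|_G^2=v^*Gv$. The semidefinite order is $\preceq$, and $t_+=\max\{t,0\}$. The mean of a function over the unit circle $z=e^{\ii\theta}$ is $\langle\cdot\rangle$. The letter $c$ denotes absolute constants that may change from line to line.

\section{One-step SP-RK-RGS method for the ILS problem}\label{sec:rk}

The inner loop of \citet{ZL} applies RK to $A_1^Tw=Nx_k+\bar b$ and RGS to $A_1x=w$, starting both from zero. Algorithm~\ref{alg:rk} performs one step of each and never restarts.

\begin{algorithm}[ht]
\caption{One-step SP-RK-RGS method for the ILS problem \eqref{ils}.}\label{alg:rk}
\begin{algorithmic}[1]
\STATE Input: $A$, $J$, $b$, $x_0$, and $w_0$ (by default $w_0=A_1x_0$). Set $\bar b=A^TJb$.
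\FOR{$k=0,1,2,\ldots$}
\STATE Draw $j_1,j_2$ independently, each equal to $j$ with probability $\|A_{1(j)}\|^2/\|A_1\|_F^2$.
\STATE $w_{k+1}=w_k+\dfrac{\bar b^{(j_1)}+A_{2(j_1)}^TA_2x_k-A_{1(j_1)}^Tw_k}{\|A_{1(j_1)}\|^2}A_{1(j_1)}$.
\STATE $x_{k+1}=x_k+\dfrac{A_{1(j_2)}^T(w_{k+1}-A_1x_k)}{\|A_{1(j_2)}\|^2}e_{(j_2)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
If $Ax_k$ is stored and updated, an iteration reads two columns of $A$ and costs $O(m)$ operations. Neither $M$ nor $N$ is formed.
\end{remark}

We analyse a more general scheme, written in the sketch-and-project form of \citet{GR}. Let $S$ be a random $n\times l$ matrix, let $Z=S(S^TMS)^\dagger S^T$, and assume that $\E Z$ is SPD. With independent copies $Z_k,Z_k'$ of $Z$, set
\begin{equation}\label{general}
w_{k+1}=w_k+A_1Z_k(Nx_k+\bar b-A_1^Tw_k),\qquad
x_{k+1}=x_k+Z_k'A_1^T(w_{k+1}-A_1x_k),
\end{equation}
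and define $\mu=\lambda_{\min}(\E[Z]H)>0$. Algorithm~\ref{alg:rk} is the case $S=e_{(j)}$, for which $l=1$, $\E Z=I/\|A_1\|_F^2$ and $\mu=1/\kappa$. The choice $S=I$ gives the SP method \eqref{sp}.

\subsection{Error equations}

Introduce the errors
\[
u_k=M^{-1/2}A_1^T(w_k-A_1x^\star),\qquad y_k=M^{1/2}(x_k-x^\star),\qquad \Err_k=\|u_k\|^2+\|y_k\|^2 .
\]
Then $\|x_k-x^\star\|_M^2\le\Err_k$, and $\Err_0=2\|x_0-x^\star\|_M^2$ for the default $w_0$. The matrix $P=M^{1/2}ZM^{1/2}$ is an orthogonal projector; define $P_k,P_k'$ likewise. Put $W=\E P$ and $B=M^{-1/2}NM^{-1/2}$. Since $Nx_k+\bar b-A_1^Tw_k=M^{1/2}(By_k-u_k)$, the iteration \eqref{general} becomes
\begin{equation}\label{sys}
\begin{aligned}
u_{k+1}&=u_k-Wr_k+\xi_k, &\qquad r_k&=u_k-By_k,\\
y_{k+1}&=y_k+Wd_k+\eta_k, & d_k&=u_{k+1}-y_k,
\end{aligned}
\end{equation}
where
\begin{equation}\label{noise}
\xi_k=-(P_k-W)r_k,\qquad \eta_k=(P_k'-W)d_k .
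\end{equation}
Moreover, $\mu=\lambda_{\min}(W^{1/2}(I-B)W^{1/2})$.

Until Section~\ref{sec:conv}, we regard \eqref{sys} as a deterministic system with arbitrary inputs $\xi_k,\eta_k$. We assume only that $W$ and $B$ are real symmetric and
\begin{equation}\label{adm}
0\prec W\prec I,\qquad B\succeq0,\qquad I-B\succeq\mu W^{-1},\qquad \mu>0 .
\end{equation}
These conditions imply $W\succeq\mu I$. Define
\[
V=W(I-W),\quad D=W(2I-W),\quad R(z)=(z-1)I+W,\quad Q(z)=R(z)^2-zWBW .
\]
Note that
\begin{equation}\label{Qpm}
Q(1)=W(I-B)W\succeq\mu^2I,\qquad Q(-1)=(2I-W)^2+WBW\succeq(2I-W)^2\succeq I .
\end{equation}

The matrix $Q(z)$ is invertible for $|z|\ge1$. Indeed, for a complex unit vector $v$ we have $v^*Q(z)v=z^2-a_1z+a_0$ with $a_1\ge0$, $0\le a_0<1$ and $1-a_1+a_0=v^*Q(1)v>0$. Both roots of such a polynomial lie in the open unit disc.

Write $\hat u=\sum_ku_kz^{-k}$, and similarly for the other sequences. For a zero initial state, \eqref{sys} reads
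\begin{equation}\label{ztr}
R\hat u=WB\hat y+\hat\xi,\qquad R\hat y=zW\hat u+\hat\eta .
\end{equation}
Eliminating $\hat u$ gives $QW^{-1}\hat y=z\hat\xi+RW^{-1}\hat\eta$. Hence the maps from $(\hat\xi,\hat\eta)$ to $(W^{-1}\hat u,W^{-1}\hat y)$ and to $(\hat r,\hat d)$ are, respectively,
\[
(F_{ij})=\begin{bmatrix}W^{-1}RQ^{-1}&z^{-1}W^{-1}(RQ^{-1}R-I)W^{-1}\\ zQ^{-1}&Q^{-1}RW^{-1}\end{bmatrix}
\]
and
\[
(G_{ij})=\begin{bmatrix}W^{-1}-(z-1)F_{11}&-(z-1)F_{12}\\ (z-1)F_{21}&(z-1)F_{22}-W^{-1}\end{bmatrix}.
\]
Each block $F$ has an expansion $\sum_{k\ge0}F[k]z^{-k}$ with real, geometrically decaying coefficients. Since $Q^T=Q$,
\begin{equation}\label{sym}
F_{11}^T=F_{22},\qquad G_{11}^T=-G_{22},\qquad F_{12},F_{21},G_{12},G_{21}\ \text{are symmetric}.
\end{equation}

\begin{lemma}\label{lem:energy}
For $v\in\mathbb{R}^n$,
\[
\langle\|G_{21}v\|_D^2\rangle\le2\|(2I-W)^{-1}v\|^2,\qquad
\langle\|G_{22}v\|_D^2\rangle\le\|v\|^2,\qquad
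\langle\|F_{ij}v\|_D^2\rangle\le c_{ij}\mu^{-2}\|v\|^2,
\]
where $c_{11}=6$, $c_{12}=4$ and $c_{21}=c_{22}=1$.
\end{lemma}

\begin{proof}
We first show that, for $f,g\in\mathbb{R}^n$, the function $\hat h=Q^{-1}(zf+g)=\sum_{k\ge1}h_kz^{-k}$ satisfies
\begin{equation}\label{identity}
\langle\|\hat h\|_D^2\rangle=\tfrac12\|f+g\|_{Q(1)^{-1}}^2+\tfrac12\|g-f\|_{Q(-1)^{-1}}^2 .
\end{equation}
On the unit circle, $z^{-1}Q$ is a real symmetric matrix plus $\ii\sin\theta\,D$. The imaginary part of $\hat h^*z^{-1}Q\hat h=\hat h^*(f+z^{-1}g)$ therefore gives
\[
\sin\theta\,\|\hat h\|_D^2=\sum_{k\ge1}h_k^T\bigl(f\sin k\theta+g\sin(k-1)\theta\bigr).
\]
For $k\ge0$, the mean of $\sin k\theta/\sin\theta$ is $1$ if $k$ is odd and $0$ if $k$ is even. Thus
\[
\langle\|\hat h\|_D^2\rangle=\tfrac12f^T\bigl(\hat h(1)-\hat h(-1)\bigr)+\tfrac12g^T\bigl(\hat h(1)+\hat h(-1)\bigr),
\]
which is \eqref{identity}.

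For $z^{-1}G_{21}v$, take $f=v$ and $g=-v$, and use \eqref{Qpm}.

For $G_{22}v$, we have $f=(WB-I)v$ and $g=(I-W)v$. The first term of \eqref{identity} equals $\frac12v^T(I-B)v$. With $Y=[\,2I-W,\ WB^{1/2}\,]$,
\[
Q(-1)=YY^T,\qquad g-f=Y\begin{bmatrix}v\\-B^{1/2}v\end{bmatrix}.
\]
As $Y^T(YY^T)^{-1}Y\preceq I$, the second term is at most $\frac12v^T(I+B)v$. The sum is at most $\|v\|^2$.

For $F_{21}v$, take $f=v$ and $g=0$. For $F_{22}v$, we have $f+g=v$ and $f-g=(2I-W)W^{-1}v$. In both cases \eqref{Qpm} gives the bound $\mu^{-2}\|v\|^2$. Finally, $u_{k+1}=y_k+d_k$ implies $zF_{1j}=F_{2j}+W^{-1}G_{2j}$. The triangle inequality yields the constants $(1+\sqrt2)^2<6$ and $4$.
\end{proof}

\subsection{Gains of the error system}

For a positive semidefinite (PSD) matrix $X$, put $\|X\|_\pm=\|V^{\pm1/4}XV^{\pm1/4}\|_F$. For $F=\sum_kF[k]z^{-k}$, define
\[
\Nn(F)=\sup_{X,Y}\Bigl(\sum_k\|Y^{1/2}V^{1/4}F[k]V^{1/4}X^{1/2}\|_F^2\Bigr)^{1/2},
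\]
where $X$ and $Y$ range over the real PSD matrices of Frobenius norm at most one. Then $\Nn$ satisfies the triangle inequality and $\Nn(F^T)=\Nn(F)$. Taking the supremum over $Y$ first shows that
\begin{equation}\label{gain}
\Bigl\|\sum_kF[k]XF[k]^T\Bigr\|_+\le\Nn(F)^2\|X\|_-\qquad\text{for all }X\succeq0 .
\end{equation}
We use the following standard matrix form of the Schur test.

\begin{lemma}\label{lem:schur}
Let $\Psi(X)$ be a convergent sum or an expectation of terms $KXK^T$, and let $\Psi^*$ be the same map with $K^T$ in place of $K$. If $\Psi(Y_1)\preceq c_1Y_2$ and $\Psi^*(Y_2)\preceq c_2Y_1$ for SPD matrices $Y_1,Y_2$, then $\|\Psi(X)\|_F\le\sqrt{c_1c_2}\,\|X\|_F$ for all symmetric $X$.
\end{lemma}

\begin{proof}
The map $\Psi^*$ is the adjoint of $\Psi$, and both preserve the semidefinite order. Let $X$ be a symmetric eigenmatrix for the largest eigenvalue $\lambda$ of $\Psi^*\Psi$, scaled so that $Y_1^{-1/2}XY_1^{-1/2}$ has spectral norm one. Applying $\Psi^*\Psi$ to $\pm X\preceq Y_1$ gives $\pm\lambda X\preceq c_1c_2Y_1$. Hence $\lambda\le c_1c_2$.
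\end{proof}

Let $U_1,U_2\in\{V,D\}$. Taking $K=V^{1/4}F[k]V^{1/4}$ and $Y_i=V^{-1/2}U_i$, we obtain $\Nn(F)^4\le c_1c_2$ whenever
\begin{equation}\label{test}
\sum_kF[k]U_1F[k]^T\preceq c_1V^{-1}U_2\qquad\text{and}\qquad\sum_kF[k]^TU_2F[k]\preceq c_2V^{-1}U_1 .
\end{equation}

Lemma~\ref{lem:energy} controls the output $d$ independently of $\mu$. To do the same for $r$, we argue at each frequency. By an orthogonal change of basis, assume that $W$ is diagonal. By conjugation symmetry, it suffices to consider $0<\theta<\pi$. Put $\hat\beta=B\hat y$ and $\Phi=zW^2R^{-2}$. From \eqref{ztr},
\begin{equation}\label{ry}
\hat r=R^{-1}\bigl(\hat\xi-(z-1)\hat\beta\bigr),\qquad \hat y=\Phi\hat\beta+\Phi W^{-1}\hat\xi+R^{-1}\hat\eta .
\end{equation}
Since $B^2\preceq B$, the number $\hat\beta^*(\hat\beta-\hat y)$ is real and nonpositive. Therefore, for every $\sigma\in\mathbb{C}$ with $\re\sigma\ge0$,
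\begin{equation}\label{sector}
\re\bigl[\sigma\hat\beta^*(I-\Phi)\hat\beta\bigr]\le\re\bigl[\sigma\hat\beta^*(\Phi W^{-1}\hat\xi+R^{-1}\hat\eta)\bigr].
\end{equation}
All matrices in \eqref{ry} and \eqref{sector} are diagonal. For a diagonal entry $\omega$ of $W$, set
\[
t=\tan(\theta/2),\qquad \gamma=\frac{\omega}{2-\omega}\in(0,1),\qquad s=t/\gamma\in(0,\infty).
\]
The corresponding entries of $R$ and $\Phi$ are $\omega(1+\ii s)/(1-\ii t)$ and $\phi=(1+t^2)/(1+\ii s)^2$. We also have
\begin{equation}\label{param}
z-1=\frac{2\ii t}{1-\ii t},\qquad d\theta=\frac{2\gamma\,ds}{1+t^2},\qquad
1-\phi=\frac{s\,[\,h_0+2\ii(1+t^2)\,]}{(1+s^2)^2},
\end{equation}
where $h_0=s^3+3s+\gamma^2s(s^2-1)$.

\begin{lemma}\label{lem:12}
$\Nn(G_{12})\le0.66$.
\end{lemma}

\begin{proof}
Take $\hat\xi=0$ and $\sigma=2-\ii$. The diagonal matrix $\Lambda=\re[\sigma(I-\Phi)]$ has entries $2sh_1/(1+s^2)^2$, where
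\[
h_1=s^3+3s+1+\gamma^2s(s^2+s-1).
\]
Let $s_0=(\sqrt5-1)/2$. For $s\le s_0$,
\[
h_1-(1+2s)(1+s^2)=(1-\gamma^2)s(1-s-s^2)\ge0 .
\]
For $s\ge s_0$, we have $h_1\ge s^3+3s+1$ and
\[
(s^3+3s+1)^2-(1+s^2)^2(s^2+4)=2s^3+6s-3>0 .
\]
Thus $\Lambda\succ0$, and
\begin{equation}\label{int}
\int_0^\infty\frac{(1+s^2)^2}{h_1^2}\,ds\le\int_0^{s_0}\frac{ds}{(1+2s)^2}+\int_{s_0}^\infty\frac{ds}{s^2+4}
=\frac{s_0}{\sqrt5}+\frac12\arctan\frac2{s_0}<0.92 .
\end{equation}

By \eqref{sector} and the Cauchy--Schwarz inequality, $\|\Lambda^{1/2}\hat\beta\|\le\sqrt5\,\|\Lambda^{-1/2}R^{-1}\hat\eta\|$. Together with \eqref{ry}, this shows that $V^{1/4}G_{12}V^{1/4}=\Gamma K\Gamma$, where $K=K(z)$ is a contraction and $\Gamma$ is the positive diagonal matrix with
\[
\Gamma^2=\sqrt5\,|z-1|\,V^{1/2}(R^*R)^{-1}\Lambda^{-1}.
\]
For $X,Y$ as in the definition of $\Nn$,
\[
\|Y^{1/2}\Gamma K\Gamma X^{1/2}\|_F^2\le\|\Gamma Y\Gamma\|_F\|\Gamma X\Gamma\|_F,\qquad
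\langle\|\Gamma X\Gamma\|_F^2\rangle=\sum_{i,j}X_{ij}^2\langle\Gamma_{ii}^2\Gamma_{jj}^2\rangle\le\max_j\langle\Gamma_{jj}^4\rangle .
\]
Parseval's identity gives $\Nn(G_{12})^2\le\max_j\langle\Gamma_{jj}^4\rangle$. Finally, by \eqref{param}, \eqref{int} and $(1-\omega)/(2-\omega)^3\le4/27$,
\[
\langle\Gamma_{jj}^4\rangle=\frac{10(1-\omega)}{\pi(2-\omega)^3}\int_0^\infty\frac{(1+s^2)^2}{h_1^2}\,ds\le\frac{40\cdot0.92}{27\pi}<0.66^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:11}
$\sum_kG_{11}[k]^TVG_{11}[k]\preceq\frac7{20}V^{-1}D$.
\end{lemma}

\begin{proof}
Take $\hat\eta=0$, a constant real vector $\hat\xi$, and $\sigma=-(1+2\ii)(z-1)$. Then $\re\sigma=2t(2+t)/(1+t^2)>0$. Let $\xi,\beta,r$ denote one coordinate of $\hat\xi,\hat\beta,\hat r$, and put
\[
\psi=\re[\sigma(1-\phi)]\,|\beta|^2-\re[\sigma\bar\beta\phi\,\xi/\omega].
\]
By \eqref{sector}, the sum of $\psi$ over all coordinates is nonpositive. It therefore suffices to bound $\omega(1-\omega)|r|^2-\psi$ in each coordinate.

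Let $\zeta=(z-1)\beta$ and $\chi=(1+\ii s)(1-\ii t)=1+\gamma s^2+\ii(1-\gamma)s$. Substituting \eqref{ry} and \eqref{param}, and using $\sigma\bar\beta=(1+2\ii)z\bar\zeta$, we get
\begin{align*}
2\gamma(1+s^2)^2\bigl(\omega(1-\omega)|r|^2-\psi\bigr)
&=(1-\gamma)|\chi|^2|\xi-\zeta|^2-h_2|\zeta|^2+(1+\gamma)\re\bigl[(1+2\ii)\bar\chi^2\bar\zeta\xi\bigr]\\
&=(1-\gamma)|\chi|^2\xi^2-\Delta|\zeta|^2+\re\bigl[\bar\chi\nu\bar\zeta\xi\bigr].
\end{align*}
Here $h_2=(2+t)h_0+2(1-2t)(1+t^2)$, $\Delta=h_2-(1-\gamma)|\chi|^2$ and $\nu=(1+\gamma)(1+2\ii)\bar\chi-2(1-\gamma)\chi$. Explicitly,
\begin{align*}
\Delta={}&1+\gamma+2(1-\gamma)(3+\gamma)s+(\gamma^2+4\gamma-1)s^2\\
&+2(1-\gamma)(1+\gamma+2\gamma^2)s^3+\gamma(1-\gamma+2\gamma^2)s^4,\\
|\nu|^2={}&(5+2\gamma+13\gamma^2)(1+\gamma s^2)^2-16(1-\gamma^2)(1-\gamma)s(1+\gamma s^2)\\
&+(13+2\gamma+5\gamma^2)(1-\gamma)^2s^2 .
\end{align*}
Comparing coefficients shows that $\Delta\ge(1-\gamma)(1+6s-s^2+2s^3)>0$. Maximizing over $\zeta$ and using $|\chi|^2=(1+s^2)(1+t^2)$ gives
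\begin{equation}\label{point}
\omega(1-\omega)|r|^2-\psi\le\frac{1+t^2}{2\gamma(1+s^2)}\Bigl(1-\gamma+\frac{|\nu|^2}{4\Delta}\Bigr)\xi^2 .
\end{equation}

Next, we prove that
\begin{equation}\label{poly}
(1-\gamma)\Bigl(1-\gamma+\frac{|\nu|^2}{4\Delta}\Bigr)\le\frac43+(1-5s)_+ .
\end{equation}
After multiplication by $12\Delta$, this reads $\Pi+12(1-5s)_+\Delta\ge0$, where
\[
\Pi=4(1+6\gamma-3\gamma^2)\Delta-3(1-\gamma)|\nu|^2 .
\]
Expanding,
\begin{align*}
\Pi={}&(1-\gamma)(8s^3-43s^2+72s-11)\\
&+\gamma(26-21\gamma+27\gamma^2)+8\gamma(1-\gamma)(13-9\gamma+3\gamma^2)s\\
&+\gamma(30+16\gamma-24\gamma^2+27\gamma^3+15\gamma^4)s^2+8\gamma(1-\gamma)(13-\gamma+3\gamma^2)s^3\\
&+\gamma\bigl(4+\gamma(5-19\gamma+27\gamma^2)+15\gamma^4\bigr)s^4 .
\end{align*}
The five terms below the first line are nonnegative for $0<\gamma<1$. For the last one, note that $5-19\gamma+27\gamma^2$ has negative discriminant. It remains to consider three ranges of $s$.
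\begin{itemize}
\item For $s\ge1$, the cubic in the first line equals $s(8s^2-43s+58)+14s-11$. It is positive because $43^2<4\cdot8\cdot58$.
\item For $1/5\le s\le1$, the cubic is positive because the concave function $-43s^2+72s-11$ is positive at both endpoints.
\item For $s\le1/5$, we have $\Delta\ge(1-\gamma)(1+5s)$, so
\[
\Pi+12(1-5s)\Delta\ge(1-\gamma)(1+72s-343s^2+8s^3)>0 .
\]
\end{itemize}
This proves \eqref{poly}.

By \eqref{poly} and \eqref{param}, the mean of the right-hand side of \eqref{point} over $0<\theta<\pi$ is at most
\[
\frac{\xi^2}{\pi(1-\gamma)}\int_0^\infty\frac{4/3+(1-5s)_+}{1+s^2}\,ds
\le\Bigl(\frac23+\frac1{10\pi}\Bigr)\frac{\xi^2}{1-\gamma}\le\frac7{20}\cdot\frac{2-\omega}{1-\omega}\,\xi^2 .
\]
Summing over the coordinates and applying Parseval's identity gives the result.
\end{proof}

\begin{lemma}\label{lem:gains}
Under \eqref{adm},
\[
\Nn(G_{11})=\Nn(G_{22})\le0.77,\qquad \Nn(G_{12})\le0.66,\qquad \Nn(G_{21})\le0.55,\qquad \Nn(F_{ij})\le\sqrt2/\mu .
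\]
\end{lemma}

\begin{proof}
The bound for $G_{12}$ is Lemma~\ref{lem:12}. For the others we verify \eqref{test}, using Parseval's identity and \eqref{sym}.

For $G_{11}=-G_{22}^T$, take $U_1=D$ and $U_2=V$. Lemmas~\ref{lem:energy} and~\ref{lem:11} give $c_1=1$ and $c_2=7/20<0.77^4$.

For $G_{21}$, take $U_1=U_2=D$. Since $2(2I-W)^{-2}\preceq\frac8{27}V^{-1}D$, Lemma~\ref{lem:energy} gives $c_1=c_2=8/27<0.55^2$.

For $F_{ij}$, take $U_1=U_2=V$ and use $V\preceq D/2$. Lemma~\ref{lem:energy} gives $\mu^4c_1c_2=3/2$ for $F_{11}$ and $F_{22}$, $4$ for $F_{12}$, and $1/4$ for $F_{21}$.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for the ILS problem \eqref{ils} and all $x_0,w_0$, the iteration \eqref{general} satisfies
\begin{equation}\label{upper}
\E[\Err_k]\le c_0\sqrt l\,\mu^{-4}\Bigl(1-\frac\mu{80}\Bigr)^k\Err_0,\qquad k=1,2,\ldots .
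\end{equation}
Conversely, for every instance there are $x_0,w_0$ with $\Err_0>0$ such that
\begin{equation}\label{lower}
\E[\Err_k]\ge(1-\mu)^{2k}\Err_0,\qquad k=1,2,\ldots .
\end{equation}
In particular, both statements hold for Algorithm~\ref{alg:rk} with $l=1$ and $\mu=\lambda_{\min}(A^TJA)/\|A_1\|_F^2$.
\end{theorem}

\begin{proof}
For \eqref{upper} we may assume that $W\prec I$. Otherwise, replace $S$ by zero with probability $\epsilon$, which multiplies $W$ and $\mu$ by $1-\epsilon$, and let $\epsilon\to0$ for fixed $k$. So \eqref{adm} holds.

\emph{Step 1: exponential weights.} Put $\delta=\mu/150$, $\vartheta=1-\delta$, $a=\delta/\vartheta$, and
\[
\tilde W=\vartheta^{-1}(W-\delta I),\qquad C=\tilde WW^{-1},\qquad \tilde B=\vartheta^{-1}C^{-1}BC^{-1},\qquad \tilde\mu=\mu-2\delta .
\]
Then $0\prec\tilde W\prec I$ and $\frac{149}{150}I\preceq C\preceq I$. Since $\vartheta C^2=\vartheta^{-1}(I-\delta W^{-1})^2\succeq I-2\delta W^{-1}$,
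\[
I-\tilde B=\vartheta^{-1}C^{-1}(\vartheta C^2-B)C^{-1}\succeq\vartheta^{-1}\tilde\mu\,C^{-2}W^{-1}\succeq\tilde\mu\tilde W^{-1}.
\]
Hence $(\tilde W,\tilde B,\tilde\mu)$ satisfies \eqref{adm}. In Steps 1--3, $F_{ij}$, $G_{ij}$, $\Nn$ and $\|\cdot\|_\pm$ refer to this triple, and $\tilde V=\tilde W(I-\tilde W)=\vartheta^{-1}CV$.

Because $I-\tilde W=\vartheta^{-1}(I-W)$, the sequences
\[
\tilde u_k=\vartheta^{-k}u_k,\qquad \tilde y_k=\vartheta^{-k}Cy_k,\qquad \tilde\xi_k=\vartheta^{-k-1}\xi_k,\qquad \tilde\eta_k=\vartheta^{-k-1}C\eta_k
\]
satisfy \eqref{sys} with $\tilde W,\tilde B$ in place of $W,B$. Call the residuals of this system $\tilde r_k,\tilde d_k$. From $I+a\tilde W^{-1}=\vartheta^{-1}C^{-1}$ we get
\[
g_{1,k}:=\tilde r_k+a\tilde W^{-1}\tilde u_k=\vartheta^{-k-1}C^{-1}r_k,\qquad
g_{2,k}:=\tilde d_k-a\tilde W^{-1}\tilde y_k=\vartheta^{-k-1}d_k .
\]
Thus \eqref{noise} becomes
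\begin{equation}\label{noise2}
\tilde\xi_k=-(P_k-W)Cg_{1,k},\qquad \tilde\eta_k=C(P_k'-W)g_{2,k}.
\end{equation}
The map from $(\tilde\xi,\tilde\eta)$ to $(g_1,g_2)$ has blocks $L_{1j}=G_{1j}+aF_{1j}$ and $L_{2j}=G_{2j}-aF_{2j}$. Since $\sqrt2a/\tilde\mu\le150\sqrt2/(149\cdot148)<0.01$, Lemma~\ref{lem:gains} gives
\begin{equation}\label{L}
\Nn(L_{11}),\ \Nn(L_{22})\le0.78,\qquad \Nn(L_{12})\le0.67,\qquad \Nn(L_{21})\le0.56 .
\end{equation}

\emph{Step 2: closing the loop.} Fix a horizon $k_0$ and define the finite sums
\[
X_i=\sum_{k=0}^{k_0}\E[g_{i,k}g_{i,k}^T],\qquad
\Xi_1=\sum_{k=0}^{k_0}\E[\tilde\xi_k\tilde\xi_k^T],\qquad
\Xi_2=\sum_{k=0}^{k_0}\E[\tilde\eta_k\tilde\eta_k^T].
\]
The projector $P_k$ is independent of $g_{1,k}$, and $P_k'$ is independent of $g_{2,k}$. Hence, by \eqref{noise2},
\[
\Xi_1=\E[(P-W)CX_1C(P-W)],\qquad \Xi_2=\E[C(P-W)X_2(P-W)C].
\]
As $P^2=P$, we have $\E[(P-W)^2]=V$. So both $\E[(P-W)C^2(P-W)]$ and $C\,\E[(P-W)^2]\,C$ are bounded above by $V\preceq\frac{150}{149}\tilde V$. Apply Lemma~\ref{lem:schur} with $Y_1=Y_2=\tilde V^{1/2}$ to $K=\tilde V^{-1/4}(P-W)C\tilde V^{-1/4}$ and to $K^T$. This gives
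\begin{equation}\label{Xi}
\|\Xi_j\|_-\le\tfrac{150}{149}\|X_j\|_+,\qquad j=1,2 .
\end{equation}

The vectors $\tilde\xi_0,\tilde\eta_0,\tilde\xi_1,\tilde\eta_1,\ldots$ are martingale differences, so they are centred and mutually uncorrelated. Let $g_{i,k}^0$ be the deterministic output obtained from $(\tilde u_0,\tilde y_0)$ with zero inputs, and put $X_i^0=\sum_{k\ge0}g_{i,k}^0(g_{i,k}^0)^T$. Expanding $g_{i,k}$ in the inputs and adding the PSD terms beyond the horizon, we obtain
\[
X_i\preceq X_i^0+\sum_{j=1}^2\sum_{k\ge0}L_{ij}[k]\,\Xi_j\,L_{ij}[k]^T .
\]
The Frobenius norm is monotone on PSD matrices. Thus \eqref{gain}, \eqref{L} and \eqref{Xi} give, entrywise,
\[
\begin{bmatrix}\|X_1\|_+\\ \|X_2\|_+\end{bmatrix}\le
\begin{bmatrix}\|X_1^0\|_+\\ \|X_2^0\|_+\end{bmatrix}
+\frac{150}{149}\begin{bmatrix}0.78^2&0.67^2\\0.56^2&0.78^2\end{bmatrix}
\begin{bmatrix}\|X_1\|_+\\ \|X_2\|_+\end{bmatrix}.
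\]
The nonnegative coefficient matrix has spectral radius $\frac{150}{149}(0.78^2+0.67\cdot0.56)<0.991$. Iterating the inequality and using $\|X_i^0\|_+\le\tr X_i^0$ yields
\begin{equation}\label{closed}
\|X_1\|_++\|X_2\|_+\le c\,(\tr X_1^0+\tr X_2^0).
\end{equation}

\emph{Step 3: the error.} We have $\tilde W^{-1}(2I-\tilde W)\succeq I$. By the bounds on $F_{ij}$ in Lemma~\ref{lem:energy}, the response to a single input vector $v$ in either channel therefore satisfies
\begin{equation}\label{impulse}
\sum_k\bigl(\|\tilde u_k\|^2+\|\tilde y_k\|^2\bigr)\le7\tilde\mu^{-2}\|v\|^2 .
\end{equation}
The initial state is produced from the zero state by the inputs $\tilde\xi_{-1}=\tilde u_0$ and $\tilde\eta_{-1}=\tilde y_0-\tilde W\tilde u_0$. So the same sum along the zero-input trajectory is at most $c\mu^{-2}\Err_0$. Since $\tilde B$ and $a\tilde W^{-1}$ are contractions, also $\tr X_i^0\le c\mu^{-2}\Err_0$.

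Next, $\tr\tilde V\le\tr W=\E[\operatorname{rank}P]\le l$. By the Cauchy--Schwarz inequality, \eqref{Xi} and \eqref{closed},
\[
\tr\Xi_j\le(\tr\tilde V)^{1/2}\|\Xi_j\|_-\le c\sqrt l\,\mu^{-2}\Err_0 .
\]
Using \eqref{impulse} and the fact that the inputs are uncorrelated, we conclude that
\[
\sum_{k=0}^{k_0}\E\bigl[\|\tilde u_k\|^2+\|\tilde y_k\|^2\bigr]\le c\mu^{-2}(\Err_0+\tr\Xi_1+\tr\Xi_2)\le c\sqrt l\,\mu^{-4}\Err_0 .
\]
Since $k_0$ is arbitrary, $C\succeq\frac{149}{150}I$ and $\vartheta^2\le1-\mu/80$, this proves \eqref{upper}.

\emph{Step 4: the lower bound.} We return to the original $W$ and $B$, with $\mu I\preceq W\preceq I$, and may assume that $\mu<1$. Choose $v\ne0$ with $v^TW(I-B)Wv=\mu v^TWv$. Then
\[
v^TQ(1-\mu)v=\mu\,v^T(W-\mu I)(W-I)v\le0 .
\]
As $Q(1)\succ0$, there are $z\in[1-\mu,1)$ and a real $v'\ne0$ with $Q(z)v'=0$. Choose $x_0,w_0$ so that $y_0=Wv'$ and $u_0=z^{-1}R(z)v'$. The means of $u_k,y_k$ satisfy \eqref{sys} with zero inputs, and hence equal $z^ku_0$ and $z^ky_0$. Jensen's inequality gives \eqref{lower}.
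\end{proof}

\begin{remark}
The right-hand side of \eqref{upper} is summable, so $x_k\to x^\star$ almost surely as well. The theorem requires neither a step size nor any knowledge of $\rho$ or $\mu$.
\end{remark}

\section{Truncated SP-SCD method for the ILS problem}\label{sec:scd}

The SCD rule of \citet{ZL} selects an index from a residual vector $r$ as follows. For $\tau\subseteq\{1,\ldots,n\}$, let $s(\tau)\in\tau$ maximize $|r^{(j)}|$ over $j\in\tau$. Draw a size $\alpha$, then draw a set $\tau$ of that size, either uniformly or with probability proportional to $M_{s(\tau)s(\tau)}$. The selected index is $s(\tau)$. Algorithm~\ref{alg:scd} uses this rule for a prescribed number of steps, starting from $x_k$.

\begin{algorithm}[ht]
\caption{Truncated SP-SCD method for the ILS problem \eqref{ils}.}\label{alg:scd}
\begin{algorithmic}[1]
\STATE Input: $A$, $J$, $b$, $x_0$, and positive integers $T_0,T_1,\ldots$.
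\FOR{$k=0,1,2,\ldots$}
\STATE Set $\beta_0=x_k$.
\FOR{$t=0,\ldots,T_k-1$}
\STATE Select $j$ by the SCD rule from $r_t=Nx_k+\bar b-M\beta_t$.
\STATE $\beta_{t+1}=\beta_t+(r_t^{(j)}/M_{jj})\,e_{(j)}$.
\ENDFOR
\STATE Set $x_{k+1}=\beta_{T_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here the inner solver is a descent method, so the usual majorization argument applies. The next result is a randomized counterpart of the two-stage theorems cited in the introduction.

\begin{theorem}\label{thm:scd}
Let $L=n\max_jM_{jj}$. For every $x_0$ and all $T_k\ge1$, Algorithm~\ref{alg:scd} satisfies
\[
\E\|x_{k+1}-x^\star\|_H^2\le(1-\epsilon_k)\,\E\|x_k-x^\star\|_H^2,
\]
where
\[
\epsilon_k=\max\Bigl\{\frac{\lambda_{\min}(H)}L,\ (1-\rho)\Bigl[1-\Bigl(1-\frac{\lambda_{\min}(M)}L\Bigr)^{T_k}\Bigr]\Bigr\}.
\]
\end{theorem}

\begin{proof}
Condition on $x_k$ and let $\beta^\star=M^{-1}(Nx_k+\bar b)$. The function $\|\beta-x^\star\|_H^2+\|\beta-x_k\|_N^2$ differs from $\|\beta-\beta^\star\|_M^2$ by a constant. Therefore
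\begin{equation}\label{mm}
\|x_k-x^\star\|_H^2-\|x_{k+1}-x^\star\|_H^2\ge\|\beta_0-\beta^\star\|_M^2-\|\beta_{T_k}-\beta^\star\|_M^2 .
\end{equation}
An inner step lowers $\|\beta_t-\beta^\star\|_M^2$ by $|r_t^{(j)}|^2/M_{jj}$. Given $\alpha$, the mean of this decrease under weighted sampling is $\sum_\tau|r_t^{(s(\tau))}|^2/\sum_\tau M_{s(\tau)s(\tau)}$. The uniform average of $|r_t^{(s(\tau))}|^2$ over $\tau$ is at least $\|r_t\|^2/n$. Hence, under either sampling rule, the mean decrease is at least $\|r_t\|^2/L$.

Now $r_0=H(x^\star-x_k)$, so $\|r_0\|^2\ge\lambda_{\min}(H)\|x_k-x^\star\|_H^2$. Keeping only the first inner step in \eqref{mm} gives the first bound. For the second, $\|r_t\|^2\ge\lambda_{\min}(M)\|\beta_t-\beta^\star\|_M^2$ implies
\[
\E\|\beta_{T_k}-\beta^\star\|_M^2\le\bigl(1-\lambda_{\min}(M)/L\bigr)^{T_k}\|\beta_0-\beta^\star\|_M^2 .
\]
Since $H\succeq(1-\rho)M$, we also have $\|\beta_0-\beta^\star\|_M^2=\|r_0\|_{M^{-1}}^2\ge(1-\rho)\|x_k-x^\star\|_H^2$. Inserting these estimates into \eqref{mm} gives the second bound.
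\end{proof}

\section{Complexities and examples}\label{sec:ex}

\subsection{Computational complexities}

By Theorem~\ref{thm:main} and Remark~\ref{rem:cost}, Algorithm~\ref{alg:rk} reduces the mean-square error by a factor $\varepsilon\le1/2$ in $O(\kappa\log(\kappa/\varepsilon))$ steps and
\[
O\bigl(mn+m\kappa\log(\kappa/\varepsilon)\bigr)
\]
operations. For the nested method, the inner and outer rates in \citet{ZL} lead, apart from logarithms, to the step count
\[
\kappa_{\rm nest}=\frac{\|A_1\|_F^2}{\lambda_{\min}(M)}\cdot\frac1{1-\rho}.
\]
Since $H\succeq(1-\rho)M$, we always have $\kappa\le\kappa_{\rm nest}$.

Coordinate descent applied directly to $Hx=\bar b$, without the splitting, has the factor $1-\lambda_{\min}(H)/\tr H$ \citep{LeL}. Algorithm~\ref{alg:rk} has a rate of the same order whenever $\|A_2\|_F^2\le\frac12\|A_1\|_F^2$. We do not claim that it is faster than that method or its accelerated variants.

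\subsection{An example with a quadratic gap}

For $0<\epsilon<1$, let $A_1=\mathrm{diag}(1,\sqrt\epsilon)$, $A_2=(\sqrt{1-\epsilon},\,0)$, $x^\star=(1,\epsilon^{-1/2})^T$, $b=Ax^\star$ and $x_0=0$. Then $H=\epsilon I$, $\kappa=(1+\epsilon)/\epsilon$ and $\kappa_{\rm nest}=\kappa/\epsilon$.

The SP iterates are $x_k=(1-(1-\epsilon)^k,\,\epsilon^{-1/2})^T$ for $k\ge1$. So at least $1/(2\epsilon)$ outer steps are needed to reach $\|x_k-x^\star\|_M\le1/2$. Each inner loop started from zero has relative $M$-norm error at least $1/\sqrt2$ until RGS selects the second column, which takes $\kappa$ steps on average. The nested method therefore needs $\Omega(\kappa^2)$ steps on average, whereas Algorithm~\ref{alg:rk} needs $O(\kappa\log\kappa)$.

\subsection{Examples with reset inner variables}\label{sec:reset}

Suppose that each inner loop starts from zero, as in \citet{ZL}, and has a fixed length $T$. In SP-RK-RGS, all $T$ Gauss--Seidel indices coincide with probability at least $n^{1-T}$, and then $x_{k+1}$ has at most one nonzero entry. If $x^\star$ has two nonzero entries, $x_k$ does not converge to $x^\star$ even in probability. In SP-SCD, $x_{k+1}$ has at most $T$ nonzero entries, so convergence fails whenever $x^\star$ has more.

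Keeping $x_k$ alone is not sufficient either. Modify Algorithm~\ref{alg:rk} by resetting $w_k=A_1x_k$ before every step. Take $n=9$, $A_2=0$ and $M=\frac12(I+\mathbf 1\mathbf 1^T)$, where $\mathbf 1$ is the vector of ones. The error $f_k=x_k-x^\star$ obeys
\[
f_{k+1}=f_k-M_{j_2j_1}(Mf_k)^{(j_1)}e_{(j_2)}
\]
with uniform $j_1,j_2$. All diagonal entries of $M^2$ equal $3$, and $\lambda_{\min}(M)=1/2$. Hence
\[
\E\bigl[\|f_{k+1}\|^2\mid f_k\bigr]=\|f_k\|^2-\tfrac2{81}\|Mf_k\|^2+\tfrac3{81}\|Mf_k\|^2\ge\bigl(1+\tfrac1{324}\bigr)\|f_k\|^2 .
\]
The modified method diverges in mean square from every $x_0\ne x^\star$, while Algorithm~\ref{alg:rk} converges on the same data.

\section{Concluding remarks}\label{sec:end}

The unconditional convergence of the splitting-based randomized methods does not depend on solving the inner systems. One inner step is enough when the inner variables are retained, and for SP-RK-RGS the gap between the convergence factor and one is of exact order $\lambda_{\min}(A^TJA)/\|A_1\|_F^2$. We have not optimized the constant $80$ or the prefactor in \eqref{upper}. Theorem~\ref{thm:main} refreshes the right-hand side at every step. Whether SP-RK-RGS also converges when the right-hand side is frozen for arbitrary numbers of steps, as SP-SCD does, remains open.

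\end{document}
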